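# Estimating Frequency Moments of Data Streams of Unknown Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $k>2$, the $k^{th}$ frequency moment $F_k$ of a stream with $n$ distinct items can be estimated in space $\tilde O(n^{1-2/k})$, with or without deletions, provided that $n$ is known in advance. We determine the exponents attainable by one-pass algorithms that know only the domain size $N$, and whose memory must grow with the stream. Without deletions, space $\tilde O(n^{1-2/k})$ remains achievable. With deletions and weighted updates, no algorithm uses space $\tilde O(n^\alpha)$ for any fixed $\alpha<1$.

In terms of the total weight $m\le N^{O(1)}$ of the updates, which is the stream length when updates are $\pm1$, we give an algorithm with space $\tilde O(m^{1-\frac1{k-1}})$ and update time $\tilde O(1)$. We prove that no smaller exponent is possible. The lower bounds hold for arbitrary randomized algorithms, on streams of total weight at most $N^2$ whose frequencies are never negative.

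## 1 Introduction

A stream over the domain $[N]$ is a sequence of updates $(i,v)$, each of which adds a non-zero integer $v$ to the frequency $f_i$ of item $i$. It is *insertion-only* if every $v$ is positive, and *legal* if no frequency ever becomes negative. For a fixed real $k>2$, we wish to estimate $F_k=\sum_i|f_i|^k$ in one pass.

We measure a stream by the number $n$ of distinct items that occur in it, the number $u$ of updates, and the *mass* $m=\sum|v|$. Thus $n\le u\le m$. We assume that $m\le M$ for a known $M=N^{O(1)}$. The notation $\tilde O$ hides factors polynomial in $\log N$ and $1/\epsilon$, where $\epsilon$ is the relative error. Constants may depend on $k$.

Alon, Matias and Szegedy [1] obtained the space exponent $1-1/k$ for insertion-only streams. Coppersmith and Kumar [9] and Ganguly [11] obtained $1-1/(k-1)$, allowing deletions. Indyk and Woodruff [14] reached the optimal exponent $1-2/k$, and simpler algorithms followed [6, 2]. These results suggest that deletions cost only logarithmic factors.

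All of these algorithms size their memory from a bound supplied in advance. If that bound is $N$, the memory can far exceed what the actual stream requires. Ganguly [11, Section 2.2] addresses this point. He states his bound in terms of $n$, observes that $n$ is usually unknown, and proposes to maintain hash tables of all geometrically increasing sizes and select one at the end. The stated overhead is logarithmic. However, the space of that construction is governed by the largest table, not the selected one. His analysis for known $n$ is unaffected, but the question of unknown $n$ remains.

In this paper, we answer the question up to factors $N^{o(1)}$. An algorithm is told $N$, $M$, $k$ and $\epsilon$, and its space bound must hold on every stream, in terms of that stream's own size. The results are as follows.

1. *With deletions, no exponent below 1 is possible in terms of $n$.* No algorithm has space $\tilde O(n^\alpha)$, or even $\tilde O(u^\alpha)$, for a fixed $\alpha<1$. The obvious method stores all frequencies until it can afford a sketch for the whole domain, and uses space $\tilde O(\min\{n,N^{1-2/k}\})$. Among non-decreasing concave bounds, this is optimal at every $n$, up to $N^{o(1)}$.
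2. *In terms of mass, the optimal exponent is $1-\frac1{k-1}$.* We give an algorithm with space $\tilde O(m^{1-\frac1{k-1}})$ and show that the exponent cannot be lowered, even for updates $\pm1$. When $m$ is known, the exponent is $1-2/k$. Thus the exponent of [9, 11] reappears as the exact answer for streams of unknown length.
3. *Without deletions, the size need not be known.* Space $\tilde O(n^{1-2/k})$ suffices for insertion-only streams. Hence deletions cost a polynomial factor when the size is unknown.

The question does not arise for $0<k\le2$, where polylogarithmic space suffices [1, 13].

*Lower bounds.* Bar-Yossef, Jayram, Kumar and Sivakumar [4] and Chakrabarti, Khot and Sun [7] showed that the exponent $1-2/k$ is necessary; see [3, 20] for refinements. These bounds apply even when the size is known, so they cannot give a larger exponent. The reduction of general algorithms to linear sketches in [17] uses very long streams, and can fail on short ones [16]. It does not suit our problem, where a longer stream entitles the algorithm to more memory. We argue directly, with streams that update each item a bounded number of times.

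*Other Related Work.* Pagh, Segev and Wieder [18] showed that an unknown set size costs approximate membership structures about $\log\log n$ additional bits per key. The closest work on sketches is that of Eslami, Bercea, Pagh and Dayan [10]. They let Count-Min and CountSketch tables grow, bound the resulting error in terms of the size of the stream, prove a space lower bound, and suggest studying other statistics. Resizing is also studied in [19]. Our algorithms likewise use growing tables, together with precision sampling [2]. The additional difficulty here is that the error must be small relative to the final vector, even when almost all earlier mass has been deleted.

Section 2 describes the algorithms and states the results. Section 3 contains the proofs, and Section 4 concludes.

## 2 An overview of the method

Throughout, let $\beta=1-2/k$ and $\Lambda=F_k^{1/k}$. Note that $\beta=(1-\frac1k)(1-\frac1{k-1})$.

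### 2.1 Growing a sketch with the stream

We use two standard tools. A *table* with $B$ buckets is a CountSketch [8] with $\tilde O(1)$ rows of $B$ counters. If the vector it summarizes is $z'+z''$, then with high probability it estimates every coordinate with error

$$O\big(\|z'\|_2/\sqrt B+\|z''\|_1/B\big).\tag{1}$$

This follows by applying Chebyshev's inequality to $z'$ and Markov's inequality to $z''$ in each row, and taking medians.

The second tool is the random scaling of [2]. Let $s_1=\Theta(\epsilon^{-2})$, and let $\gamma_{i,q}$, for $i\in[N]$ and $q\in[s_1]$, be pairwise independent and uniform in $(0,1]$. For a vector $y$, define $\tilde y_{i,q}=y_i\gamma_{i,q}^{-1/k}$. Since $k>2$,

$$\mathbf E\|\tilde y\|_1=O(s_1\|y\|_1),\qquad \mathbf E\|\tilde y\|_2^2=O(s_1\|y\|_2^2).\tag{2}$$

All tables receive the scaled updates. To estimate $F_k$, it suffices to estimate the coordinates of $\tilde f$ to within $\epsilon T$ for each threshold $T=2^t\ge2\Lambda$ (Lemma 5). If $n$ is known, one table with $\tilde O(n^\beta)$ buckets does this, because $F_2\le n^\beta\Lambda^2$.

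When the size is unknown, we use $F_2\le F_k$, which holds because frequencies are integers. It shows that about $B=T^{k-2}$ buckets suffice for threshold $T$. By (1), a prefix of mass $m'$ contributes error about $m'/B$. The table for $T$ can therefore be postponed until the mass is about $T^{k-1}$.

Formally, let $J$ be the least integer with $2^{Jk}\ge N$. Divide the stream into epochs $1,\dots,J$. Epoch $j<J$ ends when the mass reaches $\lceil2^{j(k-1)}\rceil$, and epoch $J$ never ends. An update that crosses a boundary is split. When epoch $j$ begins, create two tables with
$$B_j=\lceil A\,2^{j(k-2)}\rceil$$
buckets, where $A=\Theta(s_1J/\epsilon^2)$. The *closed* table receives only the updates of epoch $j$. The *open* table receives all updates from then on.

For threshold $T=2^t$, put $j=\min\{t,J\}$, and add the estimates of closed tables $1,\dots,j-1$ and open table $j$. A table that has not been created contributes zero.

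**Theorem 1.** *Let $k>2$. For arbitrary streams of mass at most $M=N^{O(1)}$, there is a one-pass algorithm that, without knowing $n$, $u$ or $m$, estimates $F_k$ within a factor $1\pm\epsilon$ with probability at least $2/3$. It has update time $\tilde O(1)$ and uses*
$$\tilde O\big(\min\{n,\ m^{1-\frac1{k-1}},\ N^{1-\frac2k}\}\big)\ \text{ bits.}$$

Without deletions, the vector of each epoch is dominated by the final vector. Closed tables then suffice, and epochs can be defined by the number of distinct items.

**Theorem 2.** *For insertion-only streams, the guarantee of Theorem 1 can be achieved with $\tilde O(n^{1-2/k})$ bits and update time $\tilde O(1)$.*

In both algorithms, the final estimate is computed by scanning the domain.

### 2.2 The limits of growth

For the lower bound, an algorithm has a random string $\omega$, which it may read free of charge, and a *state*, which is a binary string. Its space is the length of the state. The next state is an arbitrary function of $\omega$, the current state, the arriving update, and the number and mass of the updates so far. The answer is a function of the same stored information.

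**Theorem 3.** *For every $k>2$ and $c>0$ there is $\delta>0$ such that, for all sufficiently large $N$, no one-pass algorithm has both of the following properties.*

*(i) On every legal stream of mass at most $N^2$, it estimates $F_k$ within a factor $N^\delta$ with probability at least $2/3$.*

*(ii) After every insertion-only stream with $u$ updates and mass $m\le N^2$, its expected space is at most*
$$N^{-c}\big(N^{1-2/k}+u+m/N^{1/k}\big).\tag{3}$$

*The same holds if the task in (i) is to estimate $f_i$, for an item $i$ named at the end, with additive error $\sqrt{F_2/B}$, where $B=N^{1-2/k}$.*

The last assertion concerns the usual guarantee of a table with $B$ buckets. An algorithm obeying (3) cannot attain it, although (3) eventually permits far more than $B$ bits.

**Corollary 4.** *Fix $k>2$, and consider one-pass algorithms that estimate $F_k$ within a constant factor, with probability at least $2/3$, on all legal streams of mass at most $N^2$.*

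*(a) Suppose that the space is at most $s(u)$, or at most $s(n)$, where $s$ is non-negative, non-decreasing and concave on $[0,\infty)$, and may depend on $N$. For every fixed $c>0$ and all sufficiently large $N$,*
$$s(t)>N^{-c}\min\{t,N^{1-2/k}\}\quad\text{for every }t\ge1.$$
*In particular, space $\tilde O(u^\alpha)$ or $\tilde O(n^\alpha)$ is impossible for fixed $\alpha<1$.*

*(b) Space $\tilde O(m^\alpha)$ is impossible for fixed $\alpha<1-\frac1{k-1}$, even if all updates are $\pm1$.*

The hard stream inserts a bounded number of random blocks, supported on random sets of increasing size. A last block then leaves only small noise and, possibly, one large frequency. Informally, call a coordinate of a random vector *smooth* if shifting that coordinate barely changes the law of the vector. We show that most coordinates of the inserted vector plus the noise remain smooth after conditioning on the algorithm's states. The last block then does not reveal whether the large frequency is present.

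For the analysis only, we add auxiliary random vectors on the smallest sets. They make those coordinates smooth and have little entropy. The main step shows that smoothness spreads from a random subset $U$ to almost all of its parent set $V$. Otherwise, two samples from a suitable posterior distribution would distinguish the members of $U$ from the other members of $V$. This is impossible, because the states are too short to carry that much information about $U$. Repeating the step reaches the whole domain. Finally, an entropy inequality removes the auxiliary vectors.

## 3 Analysis

*Notation: Shifts.* For a random vector $X\in\mathbb Z^N$, let $d_i(X;a)$ be the total variation distance between the laws of $X$ and $X+ae_i$. Let $h_i(X)$ be the Hellinger distance between the laws of $X$ and $X+e_i$, where $h^2(\mu,\nu)=\frac12\sum_z(\sqrt{\mu(z)}-\sqrt{\nu(z)})^2$. Neither quantity increases when an independent vector is added to $X$. The triangle inequality gives, for positive integers $a,a'$,

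$$d_i(X;a+a')\le d_i(X;a)+d_i(X;a'),\qquad d_i(X;a)\le\sqrt2\,a\,h_i(X).\tag{4}$$

This use of Hellinger distance along a path of unit steps follows [4].

*Notation: Information.* We write $H$, $I$ and $D$ for entropy, mutual information and relative entropy, in natural units. If $\zeta$ is a fair bit independent of $X$, then

$$H(X+\zeta e_i)-H(X)=I(\zeta;X+\zeta e_i)=\Theta\big(h_i(X)^2\big).\tag{5}$$

Indeed, if $\mu,\nu$ are the laws of $X$ and $X+e_i$, both the information and $h_i(X)^2$ are, term by term, within absolute constants of $\sum_z(\mu(z)-\nu(z))^2/(\mu(z)+\nu(z))$. All vectors below have finite means, and hence finite entropies.

*Overview of the analysis.* Section 3.1 proves Theorems 1 and 2. Section 3.2 proves two facts about independent sums, and Section 3.3 constructs the hard stream. Section 3.4 shows that smoothness spreads. Section 3.5 proves Theorem 3 and Corollary 4.

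### 3.1 Correctness of the algorithms

Assume $\epsilon\le1/4$. Let $T$ range over $2,4,8,\dots$, up to the first power of two that is at least $2M$. Let $C_T$ be the number of coordinates of $\tilde f$ whose estimate for threshold $T$ exceeds $T$ in absolute value. Choose the largest $T$ with $C_T\ge8^{-k}s_1$, and output $C_TT^k/s_1$. If there is no such $T$, output zero. The next lemma is a form of precision sampling [2].

**Lemma 5.** *With probability at least $0.9$ over the scaling, the following holds. If the estimates for every threshold $T\ge2\Lambda$ have error at most $\epsilon T$, then the output is $(1\pm O(\epsilon))F_k$.*

*Proof.* If $f=0$, every $C_T$ is zero. Otherwise $1\le\Lambda\le M$. For $y\ge\Lambda$, let $c(y)$ count the coordinates of $\tilde f$ exceeding $y$ in absolute value. Its mean is $s_1F_k/y^k$, and its variance is at most its mean. By Chebyshev's inequality and a geometric sum, with probability $1-O(1/(\epsilon^2s_1))\ge0.9$,
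$$|c(y)-s_1F_k/y^k|\le\epsilon8^{-k}s_1$$
for all $y=(1\pm\epsilon)T$ with $T\ge2\Lambda$. For these thresholds,
$$c((1+\epsilon)T)\le C_T\le c((1-\epsilon)T).$$
The threshold in $[2\Lambda,4\Lambda)$ has $C_T\ge(5^{-k}-\epsilon8^{-k})s_1\ge8^{-k}s_1$. So the chosen threshold is at least $2\Lambda$. At that threshold, $\epsilon8^{-k}s_1\le\epsilon C_T$, and the two displays give the claim. $\square$

It suffices to draw $\gamma_{i,q}$ from a grid of spacing $(\epsilon/(NM))^{O(1)}$ and to round the multipliers to similar precision. The resulting changes are absorbed in the errors above.

*Proof (of Theorem 1).* Let $y_j$ be the vector of updates in epoch $j$. By (2) and Markov's inequality, with probability at least $0.9$,
$$\|\tilde f\|_2^2=O(s_1F_2),\qquad \|\tilde y_j\|_1=O(s_1J2^{j(k-1)})\quad\text{for all }j<J.$$
Fix $T=2^t\ge2\Lambda$ and $j=\min\{t,J\}$. By (1), closed table $j'<j$ has error $O(s_1J2^{j'}/A)$. Open table $j$ summarizes $\tilde f-\sum_{j'<j}\tilde y_{j'}$, so its error is
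$$O\big(\sqrt{s_1F_2/B_j}+s_1J2^j/A\big).$$
If $j=t$, then $F_2\le T^k$ and $B_j\ge AT^{k-2}$. If $j=J$, then $F_2\le N^\beta T^2$ and $B_j\ge AN^\beta$. In either case $F_2/B_j\le T^2/A$. The total error is therefore $O(T\sqrt{s_1/A}+Ts_1J/A)\le\epsilon T$. Lemma 5 gives correctness after rescaling $\epsilon$.

If epoch $j$ has begun, then $m\ge2^{(j-1)(k-1)}$. The tables created so far thus have
$$\tilde O(2^{j(k-2)})=\tilde O\big(\min\{m^{\frac{k-2}{k-1}},N^\beta\}\big)$$
counters. Each item touches $\tilde O(1)$ counters in all. Keeping only the non-zero counters, in a balanced search tree, also gives space $\tilde O(n)$ and update time $\tilde O(1)$. $\square$

*Proof (of Theorem 2).* Using independent randomness and $\tilde O(1)$ space, maintain an estimate $\hat n\ge1$ that, with high probability, is within a factor 2 of the number of distinct items after every update [5]. Taking running maxima makes it non-decreasing. Condition on this randomness.

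Epoch $j$ consists of the updates after which $\hat n\in[2^j,2^{j+1})$. It has one closed table, with $\lceil A2^{j\beta}\rceil$ buckets, where now $A=\Theta(s_1\epsilon^{-2}\log^3N)$. The space is $\tilde O(n^\beta)$.

The vector $y_j$ of epoch $j$ has at most $2^{j+2}$ non-zero coordinates and satisfies $0\le y_j\le f$. Hölder's inequality gives $\|y_j\|_2^2=O(2^{j\beta}\Lambda^2)$. There are $O(\log N)$ epochs. By (1), (2) and Markov's inequality, with probability at least $0.9$ every table has error $O(\Lambda\sqrt{s_1\log N/A})$. The sum of the estimates has error at most $\epsilon\Lambda$. We use it for all thresholds in Lemma 5. $\square$

### 3.2 Shifts of independent sums

If $\nu_r=\mu_r+\rho_r$ are signed measures, then

$$\nu_1*\cdots*\nu_R=\sum_{r=1}^R\rho_1*\cdots*\rho_{r-1}*\mu_r*\nu_{r+1}*\cdots*\nu_R\;+\;\rho_1*\cdots*\rho_R.\tag{6}$$

**Lemma 6.** *Let $Z_1,\dots,Z_6$ be independent, with $d_i(Z_r;a)\le\eta$ for each $r$. Let $\nu$ be the law of their sum $Z$. Then the law of $Z+ae_i$ is $(1+\varphi)\nu+\rho$, where $\varphi$ is a function with $|\varphi|\le5$, and $\rho$ is a non-negative measure of mass at most $\eta^6$.*

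*Proof.* Let $\nu_r$ be the law of $Z_r$. Put $\mu_r(z)=\min\{\nu_r(z),\nu_r(z+ae_i)\}$ and $\rho_r=\nu_r-\mu_r$. Then $0\le\rho_r\le\nu_r$, the mass of $\rho_r$ is at most $\eta$, and the translate of $\mu_r$ by $ae_i$ is at most $\nu_r$.

Translate (6) by $ae_i$, applying the translation to $\mu_r$ in the $r^{th}$ term. Each of the six terms in the sum then lies between $0$ and $\nu$. The last term has mass at most $\eta^6$. $\square$

**Lemma 7.** *Let $\lambda\ge2$ be a power of two, and suppose that $(2\eta\log_2\lambda)^R\le1/\lambda$. Let $X_1,\dots,X_{2R}$ be independent, with $d_i(X_r;a)\le\eta$ for each $r$ and each power of two $a\le\lambda$. Then*
$$h_i(X_1+\cdots+X_{2R})^2=O(R^2\lambda^{-2}\log\lambda).$$

*Proof.* Let $\nu_r$ be the law of $X_r$, and let $\kappa$ be uniform on $\{0,e_i,\dots,(\lambda-1)e_i\}$. Put $\mu_r=\nu_r*\kappa$ and $\rho_r=\nu_r-\mu_r$. Binary expansion and (4) give $\|\rho_r\|_1\le2\eta\log_2\lambda\le1$. Translation by $e_i$ changes $\kappa$ by $2/\lambda$ in $\ell_1$ norm. Hence (6) gives
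$$d_i(X_1+\cdots+X_R;1)\le\theta:=(R+1)/\lambda.$$
The same holds for the sum of the other $R$ vectors. We may assume $\theta\le1$.

Every law $\nu$ on $\mathbb Z^N$ is a mixture of uniform laws on intervals parallel to $e_i$: split each level set $\{z:\nu(z)>y\}$ into maximal intervals, and integrate over $y>0$. The random number $\ell$ of points in the interval satisfies
$$\mathbf E[1/\ell]=\sum_z\max\{\nu(z)-\nu(z-e_i),0\},$$
since both sides equal the integral of the number of intervals. The right side is the total variation distance for a unit shift. Thus the two half-sums yield independent lengths $\ell_1,\ell_2$ with $\mathbf E[1/\ell_1],\mathbf E[1/\ell_2]\le\theta$.

Given the lengths, put $\ell=\min\{\ell_1,\ell_2\}$. The convolution of the two uniform laws has successive values $1,2,\dots,\ell,\dots,\ell,\dots,2,1$, divided by $\ell_1\ell_2$. Its squared Hellinger distance from its unit shift is
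$$\frac1{\ell_1\ell_2}\sum_{t=1}^{\ell}(\sqrt t-\sqrt{t-1})^2\le\frac{1+\ln\ell_1}{\ell_1\ell_2}.$$
Squared Hellinger distance is jointly convex, and $y(1+\ln(1/y))$ is concave and increasing on $(0,1]$. Averaging gives the bound $\theta^2(1+\ln(1/\theta))$. $\square$

### 3.3 The hard stream

Fix an algorithm satisfying (ii) of Theorem 3. Decreasing $c$ only weakens (ii), so assume $c\le\beta$. From now on, constants may depend on $k$ and $c$, and $N$ is sufficiently large. We include the current $u$ and $m$ in the state, and send the algorithm to a fixed absorbing state if the mass exceeds $N^2$. This adds $O(\log N)$ bits.

*Parameters.* Put $L=\lceil4/c\rceil$ and $\delta=c/(4(L+4))$. Let $Q$ be the largest integer power of $2^{2\cdot6^L}$ not exceeding $N^\delta$, so that $Q=\Theta(N^\delta)$. Let $\tau$ be the least power of two that is at least $Q^2N^{1/k}$, and put $\lambda=Q\tau$. For $0\le j\le L$, define
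$$n_j=\min\{N,\lceil N^{\beta+(j-1)c/4}\rceil\},\qquad W_j=Q^{j+1}\lambda,\qquad \eta_j=Q^{-1/(2\cdot6^j)}.$$
Then $n_L=N$, each $1/\eta_j$ is a power of two, and $\eta_{j-1}=\eta_j^6$. Since $Q^{L+4}\le N^{c/4}$,

$$n_j=O(N^{c/4}n_{j-1}),\qquad W_j=O(N^{1/k+c/4}),\qquad n_0=O(N/\lambda^2).\tag{7}$$

For $j\ge1$, let $r_j$ be the least integer with $\eta_j^{-r_j}\ge\lambda$. It is bounded, because $\log\lambda=O(\log Q)$. Put $R=2r_L$. For large $N$,

$$(2\eta_L\log_2\lambda)^R\le\eta_L^{r_L}\le1/\lambda.\tag{8}$$

*A forest.* The tree $\mathcal T_0$ is a single *auxiliary leaf* of level 0. For $j\ge1$, the tree $\mathcal T_{j,0}$ is a single *noise leaf* of level $j$. The tree $\mathcal T_{j,r+1}$ has a root of level $j$ with eight subtrees:

- six copies of $\mathcal T_{j,r}$;
- one *insertion leaf* of level $j$;
- one copy of $\mathcal T_{j-1}$.

Put $\mathcal T_j=\mathcal T_{j,r_j}$. We use a forest of $2R$ copies of $\mathcal T_L$. It has $O(1)$ nodes.

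*Random sets and vectors.* Each node $w$ of level $j$ receives a set $U_w$ of size $n_j$. The roots receive $[N]$. A child of the same level as its parent inherits the parent's set. A child of lower level receives an independent, uniformly random subset of the parent's set.

Given the sets, each leaf $w$ independently draws a vector supported on $U_w$, with independent coordinates there.

- At an auxiliary leaf, the coordinates are uniform on $\{0,\dots,W_0-1\}$.
- At a noise leaf, they are uniform on $\{0,\dots,Q-1\}$.
- At an insertion leaf of level $j$, the vector has the law $\pi_w(y)\propto\exp(-\|y\|_1/W_j)$ on $\mathbb Z_{\ge0}^{U_w}$. Each coordinate has mean at most $W_j$.

Let $S_w$ be the sum of the leaf vectors in the subtree of $w$. Let $x$, $g$ and $p$ be the sums over all auxiliary, noise and insertion leaves, respectively.

*The stream.* A vector is presented as a *block*, which has one update for each non-zero coordinate, in increasing order of items. First present the vectors of the insertion leaves, in a fixed order of non-decreasing level. The frequency vector is now $p$.

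Independently choose a uniform vector $\xi\in\{0,1\}^N$, a uniform item $i^*$, and a fair bit $\chi$. Let $K$ be $Q$ times the number of noise leaves. Then $K=O(Q)$, and every coordinate of $g+\xi$ is at most $K$. Define

$$f=K\mathbf 1-g-\xi+\chi\tau e_{i^*}.\tag{9}$$

The last block presents $f-p$. Since $p$ and $f$ are non-negative, the stream is legal. Its expected mass is $O(NW_L)=o(N^2)$, so its mass is at most $N^2$ with probability $1-o(1)$. The vector $x$ does not occur in the stream.

Let the *record* $\mathcal R$ consist of $\omega$, all the sets $U_w$, and the states before and after the block of each insertion leaf.

**Lemma 8.** *Given $\mathcal R$, the leaf vectors are independent, and auxiliary and noise leaves keep their uniform laws. The conditional law $\mu_w$ of an insertion leaf is determined by $\omega$, $U_w$ and its two states. If its level is at most $j$, and $\sigma$ is either of these states, then*
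$$H(\sigma\mid\omega)=O(n_{j-1}/Q),\qquad \mathbf E\,D(\mu_w\|\pi_w)=O(n_{j-1}/Q).$$

*Proof.* Fix $\omega$ and the sets. Specifying the states imposes a separate condition on each insertion leaf: its block must lead from the state $\sigma$ before it to the state $\sigma'$ after it. This is the usual rectangle property, and it proves the assertions about the laws.

Since $\mu_w$ is $\pi_w$ conditioned on this transition, $D(\mu_w\|\pi_w)$ is minus the logarithm of the transition's probability. Its expectation is $H(\sigma'\mid\omega,\text{sets},\sigma)\le H(\sigma'\mid\omega)$.

Each of the two states follows an insertion-only prefix with $O(n_j)$ updates and expected mass $O(n_jW_j)$. By (3) and (7), its expected length is
$$O\big(N^{-c}(N^\beta+n_jN^{c/4})+\log N\big)=O(N^{-c/2}n_{j-1})=O(n_{j-1}/Q).$$
A binary string of expected length $\ell$ has entropy $O(\ell+1)$. $\square$

**From now on, $d_i$ and $h_i$ refer to conditional laws given $\mathcal R$.** They are therefore random variables determined by $\mathcal R$.

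### 3.4 Spreading from a random subset

Consider an internal node of level $j$, with set $V$ and sum $S$. Write
$$S=Z+Y+P,\qquad Z=Z_1+\cdots+Z_6.$$
Here $Z_1,\dots,Z_6$ are the sums of its first six subtrees, $Y$ is the vector of its insertion leaf, and $P$ is the sum of its copy of $\mathcal T_{j-1}$. Let $U\subseteq V$ be the set at the root of that copy, so that $|U|=n_{j-1}$. We write $\operatorname{avg}_V$ and $\operatorname{avg}_U$ for averages over $i\in V$ and $i\in U$.

**Lemma 9.** *Fix a positive integer $a$ and $0<\eta<1$. Call $i\in V$ ready if $d_i(Z_r;a)\le\eta$ for $r=1,\dots,6$. Over $\mathcal R$ and a uniform $i\in V$,*
$$\mathbf{Pr}\{i\text{ is ready and }d_i(S;a)>\eta^2\}=O\left(\frac{\eta^6+Q^{-1/2}+\mathbf E\operatorname{avg}_Ud_i(P;a)}{\eta^4}\right).$$

*Proof.* Let $\mathcal Z$ be the part of $\mathcal R$ consisting of $\omega$, $V$, and the sets and states belonging to the first six subtrees. By Lemma 8, it determines the conditional laws of the $Z_r$. For each ready $i$, it therefore determines a function $\varphi_i$ as in Lemma 6. Put $\varphi_i=0$ for the other items, and define
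$$b_i=\mathbf E[\varphi_i(Z)\mid S,\mathcal R].$$

Convolve the identity of Lemma 6 with the law of $Y+P$. For ready $i$, this shows that the laws of $S+ae_i$ and $S$ differ by $b_i$ times the law of $S$, plus a measure of mass at most $\eta^6$. Hence

$$\big|\,2d_i(S;a)-\mathbf E[\,|b_i|\mid\mathcal R]\,\big|\le\eta^6\qquad\text{for ready }i.\tag{10}$$

We have $|b_i|\le5$ and $d_i(S;a)\le d_i(P;a)$. Also, $b_i=0$ unless $i$ is ready. Consequently,

$$\mathbf E\operatorname{avg}_Ub_i^2\le10\,\mathbf E\operatorname{avg}_Ud_i(P;a)+5\eta^6.\tag{11}$$

We now transfer this bound from $U$ to $V$. Given $(S,\mathcal R)$, draw $Z'$ independently from the conditional law of $Z$. Put $\psi_i=\varphi_i(Z)\varphi_i(Z')$. Then
$$\mathbf E[\psi_i\mid\mathcal R]=\mathbf E[b_i^2\mid\mathcal R],\qquad|\psi_i|\le25.$$
Moreover, all the $\psi_i$ are determined by $\mathcal O=(\mathcal Z,Z,Z')$. We claim that

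$$I(U;\mathcal O\mid V)=O(|U|/Q).\tag{12}$$

Given $V$, the set $U$ is independent of $\omega$ and of the sets in $\mathcal Z$. The rest of $\mathcal Z$ consists of $O(1)$ states of leaves of level at most $j$. Lemma 8 gives $I(U;\mathcal Z\mid V)=O(|U|/Q)$. It remains to bound $I(U;Z,Z'\mid\mathcal Z)$.

Let $\pi$ be the geometric law from which $Y$ was drawn, and put
$$\Delta=D\big(\operatorname{law}(Y+P\mid\mathcal R)\,\|\,\pi\big).$$
Consider the following reference experiment, which depends only on $\mathcal Z$. Draw $Z$ from its conditional law, and obtain $S$ by adding an independent sample of $\pi$. Then draw $Z'$ independently from this experiment's posterior law of $Z$ given $S$.

Given $\mathcal R$, the true law of $(Z,S)$ has relative entropy exactly $\Delta$ from its reference law. By the chain rule, the expected relative entropy between the two posterior laws given $S$ is at most $\Delta$. The laws of $(Z,S,Z')$ therefore have relative entropy at most $2\Delta$. Conditional mutual information is at most the expected relative entropy from any reference law determined by the conditioning. Thus
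$$I(U;Z,Z'\mid\mathcal Z)\le I(\mathcal R;Z,S,Z'\mid\mathcal Z)\le2\,\mathbf E\Delta.$$

Both $Y$ and $P$ lie in $\mathbb Z_{\ge0}^V$, where $-\ln\pi(y)$ is a constant plus $\|y\|_1/W_j$. Given $\mathcal R$, they are independent, so adding $P$ cannot decrease the entropy of $Y$. It follows that
$$\Delta\le D\big(\operatorname{law}(Y\mid\mathcal R)\,\|\,\pi\big)+\mathbf E[\|P\|_1\mid\mathcal R]/W_j.$$
The first term has expectation $O(|U|/Q)$ by Lemma 8. So does the second, because $\mathbf E\|P\|_1=O(|U|W_{j-1})$. This proves (12).

For fixed $\mathcal O$ and a uniform subset $U'\subseteq V$ of size $|U|$, Hoeffding's bound for sampling without replacement [12] gives
$$\ln\mathbf E\exp\big(t(\operatorname{avg}_V\psi_i-\operatorname{avg}_{U'}\psi_i)\big)=O(t^2/|U|)\qquad(t>0).$$
Apply the variational inequality $\mathbf E_\mu\Psi\le D(\mu\|\nu)+\ln\mathbf E_\nu e^\Psi$, with $\mu$ the law of $U$ given $\mathcal O$ and $\nu$ the law of $U'$. Since $U$ is uniform given $V$, the expected relative entropy is $I(U;\mathcal O\mid V)$. Taking $t=|U|/\sqrt Q$ and using (12), we obtain

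$$\mathbf E\operatorname{avg}_Vb_i^2\le\mathbf E\operatorname{avg}_Ub_i^2+O(Q^{-1/2}).\tag{13}$$

Finally, if $i$ is ready and $d_i(S;a)>\eta^2$, then (10) gives $\mathbf E[b_i^2\mid\mathcal R]\ge(2\eta^2-\eta^6)^2\ge\eta^4$. The lemma follows from (11), (13) and Markov's inequality. $\square$

Let $w$ be the root of a copy of $\mathcal T_{j,r}$. Call $i\in U_w$ *good for $w$* if $d_i(S_w;a)\le\eta_j$ for every power of two $a\le\min\{\lambda,\eta_j^{-r}\}$. For a copy of $\mathcal T_0$, require $d_i(S_w;a)\le\eta_0$ for every power of two $a\le\lambda$. Thus, at the root of any $\mathcal T_j$, goodness covers all powers of two up to $\lambda$.

**Lemma 10.** *For each such node $w$ of level $j$, a uniform item of $U_w$ fails to be good with probability $O(\eta_j^2\log N)$.*

*Proof.* We use induction on $j$, and then on $r$. At an auxiliary leaf, $d_i(S_w;a)=a/W_0\le1/Q$ for $a\le\lambda$. At a noise leaf, $d_i(S_w;1)=1/Q$. In both cases every item is good.

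Consider a copy of $\mathcal T_{j,r+1}$ with $r<r_j$, and put $\eta=\eta_j$ and $a_0=\eta^{-r}<\lambda$. By induction, a uniform item is good for all six copies of $\mathcal T_{j,r}$, except with probability $O(\eta^2\log N)$. Such an item is ready for every power of two $a\le a_0$. For each such $a$, induction also gives
$$\mathbf E\operatorname{avg}_Ud_i(P;a)\le\eta_{j-1}+O(\eta_{j-1}^2\log N)=O(\eta^6).$$
In addition, $Q^{-1/2}=\eta_0\le\eta^6$.

Apply Lemma 9 to the $O(\log N)$ powers of two $a\le a_0$. Except with probability $O(\eta^2\log N)$, all of them satisfy $d_i(S_w;a)\le\eta^2$. A power of two in $(a_0,a_0/\eta]$ is a sum of at most $1/\eta$ copies of $a_0$, so (4) bounds its distance by $\eta$. This proves the inductive step. The constants remain bounded because the forest has bounded size. $\square$

### 3.5 Removing the auxiliary vectors

**Lemma 11.** $\mathbf E\operatorname{avg}_{[N]}d_i(p+g+\xi;\tau)=o(1)$.

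*Proof.* Let $G$ be the set of items that are good for all $2R$ roots. It is determined by $\mathcal R$, and Lemma 10 gives $\mathbf E|G|=(1-o(1))N$. Fix $\mathcal R$; all entropies in this proof are conditional on its value.

Put $X=p+g$ and $S=X+x$. The vector $S$ is the sum of the $2R$ independent root sums. By (8) and Lemma 7,
$$h_i(S)^2=O(\lambda^{-2}\log N)\qquad(i\in G).$$
By (7), we also have $H(x)=O(n_0\log N)=O(N\lambda^{-2}\log N)$.

Let $\xi_G$ agree with $\xi$ on $G$ and vanish elsewhere. The vectors $X$, $x$ and $\xi$ are independent, and
$$\begin{aligned}
\sum_{i\in G}I(\xi_i;X+\xi)
&\le I(\xi_G;X+\xi_G)=H(X+\xi_G)-H(X)\\
&\le H(x)+H(S+\xi_G)-H(S)\\
&\le H(x)+\sum_{i\in G}\big(H(S+\xi_ie_i)-H(S)\big).
\end{aligned}$$
The first line uses independence of the bits and data processing. The second uses $H(X+\xi_G)\le H(S+\xi_G)$ and $H(S)\le H(X)+H(x)$. The third is the submodularity of entropy for independent sums [15]: add the bits one at a time, and apply data processing to each increment, written as in (5).

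By (5), the last line is $O(N\lambda^{-2}\log N)$. On the other hand,
$$I(\xi_i;X+\xi)=\Theta\big(h_i(X+\xi-\xi_ie_i)^2\big)=\Omega\big(h_i(X+\xi)^2\big).$$
Therefore $\sum_{i\in G}h_i(X+\xi)^2=O(N\lambda^{-2}\log N)$. By (4), the Cauchy–Schwarz inequality and $\lambda=Q\tau$,
$$\operatorname{avg}_{[N]}d_i(X+\xi;\tau)\le1-\frac{|G|}{N}+O\Big(\frac{\sqrt{\log N}}{Q}\Big).$$
Taking expectations completes the proof. $\square$

*Proof (of Theorem 3).* By (9), the last block presents
$$f-p=K\mathbf 1-(p+g+\xi)+\chi\tau e_{i^*}.$$
Given $\mathcal R$ and $i^*$, its laws for $\chi=0$ and $\chi=1$ have total variation distance $d_{i^*}(p+g+\xi;\tau)$. By Lemma 11, no function of $\mathcal R$, $i^*$ and the last block predicts $\chi$ with probability greater than $1/2+o(1)$. The algorithm's answer is such a function.

If $\chi=0$, then $F_k\le NK^k=O(NQ^k)$. If $\chi=1$, then $F_k\ge\tau^k\ge NQ^{2k}$. Since $N^\delta=\Theta(Q)$ and $k>2$, an estimate within a factor $N^\delta$ determines $\chi$. The stream is legal and has mass at most $N^2$ with probability $1-o(1)$. Property (i) would therefore predict $\chi$ with probability at least $2/3-o(1)$, a contradiction.

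For the last assertion, $\sqrt{F_2}\le K\sqrt N+\tau=O(Q\sqrt N)$. The permitted error is thus $O(QN^{1/k})=o(\tau)$. We have $f_{i^*}\le K=o(\tau)$ if $\chi=0$, and $f_{i^*}\ge\tau$ if $\chi=1$. Querying $i^*$ gives the same contradiction. $\square$

*Proof (of Corollary 4).* For (a), suppose that $s(t)\le N^{-c}\min\{t,N^\beta\}$ for some $t\ge1$. Monotonicity and concavity give
$$s(n)\le s(u)\le s(t)(1+u/t)\le N^{-c}(N^\beta+u),$$
contradicting Theorem 3. Taking $t=N^\beta$ excludes every fixed exponent $\alpha<1$.

For (b), an algorithm for updates $\pm1$ can process a weighted update one unit at a time. This preserves mass and legality. We may assume $\alpha\ge0$. Put $m_0=N^{1-1/k}$, and define $c>0$ by $2c=\beta-\alpha(1-1/k)$. Then
$$m^\alpha\le m_0^\alpha(1+m/m_0)=N^{-2c}\big(N^\beta+m/N^{1/k}\big).$$
So space $\tilde O(m^\alpha)$ satisfies (3) for large $N$, again contradicting Theorem 3. $\square$

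## 4 Conclusions

For $k>2$, the one-pass space complexity of $F_k$ depends polynomially on whether the size of a stream with deletions is known in advance. If it is unknown, the optimal exponent rises from $1-2/k$ to $1-1/(k-1)$ in terms of mass. With weighted updates, it rises to 1 in terms of distinct items or updates. Insertion-only streams incur no such increase.

Our lower bounds leave factors $N^{o(1)}$, because the size of the forest grows rapidly as $c$ decreases. It remains open to reduce these factors to powers of $\log N$, and to determine the optimal dependence on $\epsilon$.
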